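# HOW FAR SECOND-ORDER SUFFICIENCY CAN BE RELAXED IN RESTORATION METHODS: A SHARP THRESHOLD AND THE WORST-CASE ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Restoration methods are known to converge locally superlinearly under second-order sufficiency. We consider arbitrary strict local minimizers of analytic problems satisfying linear independence and strict complementarity. Three exponents $\gamma$, $\alpha$, $\sigma$ measure the growth of the objective, the size of the gradient of the Lagrangian, and the bending of the constraints. If $\alpha+\sigma+2/\gamma>3/2$, then exact and inexact restoration, with the optimality phase solved exactly, are locally well defined and converge R-superlinearly. When $\gamma$ is even and $\alpha\gamma$, $\sigma\gamma$ are integers, polynomial examples in three variables show that this threshold is sharp: at or below it, convergence can be at best linear, and for odd $\alpha\gamma$ it can fail altogether. For these exponents we also determine the worst-case R-order of exact restoration above the threshold, when the bounds are inactive.

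## 1 Introduction

We are concerned with the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\ge 0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are real analytic. With $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, its Karush–Kuhn–Tucker system reads

$$
\frac{\partial L}{\partial x}(x,\lambda)-\mu=0,\quad h(x)=0,\quad \mu\ge0,\quad x\ge0,\quad\langle\mu,x\rangle=0. \tag{1.2}
$$

A restoration method first moves the iterate $x^k$ to a feasible, or nearly feasible, point $\pi^k$. It then computes a stationary point of the subproblem

$$
\text{minimize } L(x,\lambda^k)\quad\text{subject to } h'(\pi^k)(x-\pi^k)=0,\ x\ge0. \tag{1.3}
$$

Izmailov, Kurennoy and Solodov [6] treat this iteration as a perturbation of sequential quadratic programming (SQP). They obtain local superlinear convergence under the strict Mangasarian–Fromovitz constraint qualification and the second-order sufficient condition (SOSC).

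SOSC cannot be removed from a theory that also covers SQP. On the unconstrained problem with $f(x)=(x-1)^4$, SQP only multiplies the error by $2/3$. However, (1.3) keeps the whole Lagrangian and solves this example in one step. We therefore ask how much of SOSC restoration methods need.

Throughout, $\bar x$ is a strict local minimizer of (1.1). Let $A=\{i\mid\bar x_i=0\}$, and let $N$ be its complement. We assume the linear independence constraint qualification (LICQ), and that the multiplier $(\bar\lambda,\bar\mu)$ satisfies strict complementarity, $\bar\mu_A>0$. In this situation LICQ is equivalent to the constraint qualification of [6]. Set

$$
D=\{x\mid h(x)=0,\ x_A=0\},\quad \mathcal T=\{\xi\mid h'(\bar x)\xi=0,\ \xi_A=0\},\quad \Delta(x)=f(x)-f(\bar x).
$$

Let $\gamma\ge4$, $\alpha\in[1/\gamma,1/2]$ and $\sigma\ge2/\gamma$ be such that, as $x\to\bar x$ in $D$,

$$
\|x-\bar x\|^\gamma=O(\Delta(x)),\quad
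\Big\|\frac{\partial L}{\partial x}(x,\bar\lambda)-\bar\mu\Big\|=O(\Delta(x)^\alpha),\quad
\operatorname{dist}(x-\bar x,\mathcal T)=O(\Delta(x)^\sigma). \tag{1.4}
$$

Such exponents always exist. The Łojasiewicz inequality [9] provides $\gamma$, and then $\alpha=1/\gamma$ and $\sigma=2/\gamma$ are admissible. If SOSC fails, the first estimate cannot hold with $\gamma<4$.

The threshold is

$$
\alpha+\sigma+\frac2\gamma>\frac32. \tag{1.5}
$$

Put

$$
d=\gamma/2,\qquad p=\alpha\gamma,\qquad s=\sigma\gamma-d,
$$

so that (1.5) says $p+s+2>\gamma$. Define

$$
\theta=\min\{\theta_1,\theta_2\},\qquad \theta_1=\frac{p+s+1}{\gamma-1}, \tag{1.6}
$$

where $\theta_2$ is the unique root in $(1,\infty)$ of $(\theta_2-1)((\gamma-1)\theta_2-s-1)=1$. Thus $\theta>1$ exactly when (1.5) holds.

Under (1.5), we prove that exact restoration converges with R-order at least $\theta$ if the bounds are inactive. With active bounds or inexact restoration, the convergence is still R-superlinear. We then show that neither (1.5) nor the order $\theta$ can be improved, whenever $\gamma$ is even and $\alpha\gamma$, $\sigma\gamma$ are integers. Sharpness is meant in the worst case over problems with the given exponents; an individual problem may behave better. No convexity is assumed.

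The closest earlier work is [6]. Its a posteriori result allows a noncritical multiplier in place of SOSC. In our setting, however, the multiplier is critical whenever SOSC fails, because the reduced Hessian is then singular. Birgin and Martínez [1] assume that the subproblems have solutions within a multiple of the residual from $\pi^k$; the step in the quartic example above violates this. The superlinear convergence results for the related linearly constrained Lagrangian method [11, 5] also rely on second-order conditions, and [7] describes its slow convergence to critical multipliers.

For other methods, superlinear convergence is known under weaker growth. Proximal Newton methods achieve it under a Hölder error bound with exponent above $1/2$ [10, 8], which excludes quartic growth. Tensor methods of degree $m>\gamma-1$ have order $m/(\gamma-1)$ on uniformly convex problems of degree $\gamma$ [3]. The formula for $\theta_1$ has the same shape, but here $h$ is only linearized, and $\gamma$ can be arbitrarily large.

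Section 2 develops two estimates for analytic functions. Sections 3 and 4 apply them to exact and inexact restoration. Section 5 contains the lower bounds.

We finish with some terminology. We write $X\lesssim Y$ if $X\le CY$ near the solution, with $C$ independent of the point and of the iteration index. A sequence $\{(x^k,\lambda^k,\mu^k)\}$ is *$\delta$-localized* if all its members are within $\delta$ of $(\bar x,\bar\lambda,\bar\mu)$. As in [6], some localization is needed, since (1.3) may have remote stationary points. The sequence converges with *R-order at least $\theta$* if its error is $O(c^{\theta^k})$ for some $c\in(0,1)$.

## 2 Local coordinates and two estimates

In Sections 2–4 we assume (1.5), and set $\beta=(\gamma-1)\theta-s-1$. Then

$$
1\le p\le d<s+2,\qquad 0<\beta\le p,\qquad \beta\theta\le\beta+1,\qquad d\theta<s+2. \tag{2.1}
$$

The first three groups follow directly from (1.5) and (1.6). For the last one, note that $\theta\le(d+s+1)/(2d-1)$ and

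$$
(s+2)(2d-1)-d(d+s+1)=(d-1)(s+2-d)>0.
$$

Since $d\ge 2$, we also have $s>0$.

Let $H(x)=(h(x),x_A)$, $\Lambda=(\lambda,-\mu_A)$, and $\mathcal L(x,\Lambda)=f(x)+\langle\Lambda,H(x)\rangle$. Write $x=\bar x+z+y$ with $z\in\mathcal T$ and $y\in\mathcal T^\perp$. By LICQ, $\frac{\partial H}{\partial y}$ is invertible near $\bar x$. Hence $D$ is locally a graph $y=\psi(z)$, with $\psi$ analytic, $\psi(0)=0$ and $\psi'(0)=0$. In the coordinates $z$ and $u=y-\psi(z)$ we have

$$
\begin{aligned}
H(x)&=M(z,u)u,\\
\mathcal L(x,\Lambda)&=f(\bar x)+F(z)+\langle a(z),u\rangle+G(z,u)+\langle\Lambda-\bar\Lambda,M(z,u)u\rangle .
\end{aligned}\tag{2.2}
$$

All the functions here are analytic, $M$ is invertible, and $G=O(\|u\|^2)$. Moreover, $F$ and $a$ are the restrictions to $D$ of $\Delta$ and $\frac{\partial\mathcal L}{\partial y}(\cdot,\bar\Lambda)$. With $e(z)=F(z)^{1/\gamma}$, the estimates (1.4) give

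$$
\|z\|\lesssim e(z),\qquad\|a(z)\|\lesssim e(z)^p,\qquad\|\psi(z)\|\lesssim e(z)^{d+s}. \tag{2.3}
$$

We use two classical facts. The first is Glaeser's inequality [4]: a nonnegative $C^2$ function vanishing at $0$ satisfies $\|F'\|\lesssim\sqrt F$ near $0$. In particular, $\sqrt F=e^d$ is Lipschitz-continuous there.

The second is the Landau–Kolmogorov inequality: for a $C^m$ function $\varphi$ on $[-r,r]$,

$$
r^i\max|\varphi^{(i)}|\le C_m\big(\max|\varphi|+r^m\max|\varphi^{(m)}|\big),\qquad 0\le i\le m. \tag{2.4}
$$

It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $m$.

Let $Q=F''(0)$. Then

$$
\|Qz\|\lesssim e(z)^2,\qquad\sqrt{F(z)}\lesssim\|Qz\|+\|z\|^2. \tag{2.5}
$$

The first estimate holds because $Qz=F'(z)+O(\|z\|^2)$ and $d\ge2$. For the second, nonnegativity of $F$ forces its cubic Taylor term to vanish on $\ker Q$, so $F(z)=O(\|z\|^4)$ there. It remains to use the Lipschitz continuity of $\sqrt F$.

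The following lemma bounds the slope of the constraints. Its gain of an extra factor $e(t)$ along $\ker Q$ is what makes our results sharp.

**Lemma 2.1** *For all $t\in\mathcal T$ near $0$ and all $V\in\mathcal T$,*

$$
\|\psi'(t)V\|\lesssim e(t)^s\big(\|QV\|+e(t)\|V\|\big).
$$

**Proof.** We may assume that $e=e(t)>0$ and $\|QV\|+e\|V\|=1$. Let $\varphi(\tau)=F(t+\tau V)$. For $|\tau|\le e^2$, (2.3) and (2.5) give $\|t+\tau V\|\lesssim e$ and $\|Q(t+\tau V)\|\lesssim e^2$. Hence $0\le\varphi\lesssim e^4$ on this interval. Also $|\varphi^{(4)}|\lesssim\|V\|^4\le e^{-4}$. By (2.4) with $r=e^2$ and $m=4$, we obtain $|\varphi''|\lesssim1$ on $[-e^2,e^2]$.

Now take $r=e^d\le e^2$, so that $\varphi(0)=r^2$. From

$$
0\le\varphi(\pm r)\le r^2\pm r\varphi'(0)+Cr^2
$$

we get $|\varphi'(0)|\lesssim r$. Therefore $\varphi\lesssim r^2=e^\gamma$ on $[-r,r]$.

By (2.3), $\chi(\tau)=\psi(t+\tau V)$ is $O(e^{d+s})$ on $[-r,r]$. For a fixed integer $m\ge d+s$, we also have $r^m\|\chi^{(m)}\|\lesssim(r/e)^m\le e^{d+s}$. Applying (2.4) to the components of $\chi$ yields $r\|\chi'(0)\|\lesssim e^{d+s}$, which is the assertion. ■

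The next lemma is a simultaneous form of the Bochnak–Łojasiewicz inequality [2], proved in the customary way. We use the curve selection lemma [9]: if $0$ lies in the closure of a semianalytic set $S$, there is an analytic arc which equals $0$ at $\tau=0$ and lies in $S$ for all small $\tau>0$.

**Lemma 2.2** *Let $g_1,\dots,g_m$ be scalar functions analytic near $0\in\mathcal T$. For every $z$ near $0$ there is $V\in\mathcal T$ such that*

$$
F'(z)V=F(z),\qquad|g_i'(z)V|\lesssim|g_i(z)|,\quad i=1,\dots,m.
$$

**Proof.** Let $S$ consist of the pairs $(z,\varepsilon)$ with $\varepsilon>0$ for which no $V$ satisfies $F'(z)V=F(z)$ and $\varepsilon|g_i'(z)V|\le|g_i(z)|$ for all $i$. By the Tarski–Seidenberg theorem, this is a semialgebraic condition on $\varepsilon$ and on the values of $F$, $F'$, $g_i$, $g_i'$ at $z$. Thus $S$ is semianalytic.

If the assertion fails, there is an analytic arc $(z(\tau),\varepsilon(\tau))$ starting at $(0,0)$ and lying in $S$ for small $\tau>0$. The function $\varphi(\tau)=F(z(\tau))$ is not identically zero, since otherwise $V=0$ would qualify. Hence $\varphi/\varphi'=O(\tau)$.

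Take $V=(\varphi(\tau)/\varphi'(\tau))\,z'(\tau)$, so that $F'(z(\tau))V=F(z(\tau))$. Every analytic function $g$ of one variable satisfies $\tau g'(\tau)=O(|g(\tau)|)$ as $\tau\to0$. Consequently $|g_i'(z(\tau))V|=O(|g_i(z(\tau))|)$. Since $\varepsilon(\tau)\to0$, this contradicts the definition of $S$. ■

## 3 Exact restoration

The method below is Algorithm 3.1 of [6], with the stopping tests omitted.

**Algorithm 3.1** Given $(x^0,\lambda^0,\mu^0)$, repeat the following for $k=0,1,\dots$

1. (Feasibility phase.) Let $\pi^k$ be a point of the feasible set of (1.1) nearest to $x^k$.

2. (Optimality phase.) Find $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ such that

$$
\begin{gathered}
\frac{\partial L}{\partial x}(x^{k+1},\lambda^k)+(h'(\pi^k))^{\mathrm T}(\lambda^{k+1}-\lambda^k)-\mu^{k+1}=0,\\
h'(\pi^k)(x^{k+1}-\pi^k)=0,\quad \mu^{k+1}\ge0,\quad x^{k+1}\ge0,\quad\langle\mu^{k+1},x^{k+1}\rangle=0 .
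\end{gathered}\tag{3.1}
$$

If the new iterate is near the solution, strict complementarity gives $x^{k+1}_A=0$ and $\mu_N^{k+1}=0$. Then (3.1) becomes

$$
\frac{\partial\mathcal L}{\partial x}(x^{k+1},\Lambda^k)+(H'(\pi^k))^{\mathrm T}(\Lambda^{k+1}-\Lambda^k)=0, \tag{3.2}
$$

$$
H(\pi^k)+H'(\pi^k)(x^{k+1}-\pi^k)=(h(\pi^k),0). \tag{3.3}
$$

We first check that *such solutions exist*. The set $\{x\mid h'(\pi)(x-\pi)=0,\ x_A=0\}$ is the graph of an affine function of $z$, which depends continuously on $\pi$. For $\pi=\bar x$ it is given by $u=-\psi(z)$. Since (1.5) implies $\alpha+\sigma>1$ and $2\sigma>1$, on this limiting set

$$
L(x,\bar\lambda)-f(\bar x)=F(z)+O\big(F(z)^{\alpha+\sigma}+F(z)^{2\sigma}\big)=F(z)(1+o(1)).
$$

So $z=0$ is the unique minimizer over a small closed ball. As $(\pi^k,\lambda^k)\to(\bar x,\bar\lambda)$, the minimizers of $L(\cdot,\lambda^k)$ on the corresponding graphs over this ball therefore tend to $\bar x$. They satisfy (3.2) and (3.3), and $\Lambda^{k+1}\to\bar\Lambda$ by LICQ. By strict complementarity they solve (3.1). Thus, for every $\delta>0$, the system (3.1) has a solution within $\delta$ of $(\bar x,\bar\lambda,\bar\mu)$ once $(\pi^k,\lambda^k)$ is close enough to $(\bar x,\bar\lambda)$.

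Next we estimate one step, for *any* solution of (3.1) near $(\bar x,\bar\lambda,\bar\mu)$. In the rest of this section $A=\emptyset$, so that $\pi^k\in D$. Let $(t^k,0)$ be the coordinates of $\pi^k$, and set

$$
b_k=\|\Lambda^k-\bar\Lambda\|,\qquad\rho_k=e(t^k)+b_k^{1/\beta}. \tag{3.4}
$$

Write $t=t^k$, $b=b_k$ and $\rho=\rho_k$. Let $(z,u)$ be the coordinates of $x^{k+1}$, and put $e_+=e(z)$ and $E=\max\{\rho,e_+\}$. The number $E$ is small.

The kernel of $H'(\pi^k)$ is $\{V+SV\mid V\in\mathcal T\}$, where $S=\psi'(t)$. Hence (3.3) gives

$$
u=\psi(t)+\psi'(t)(z-t)-\psi(z). \tag{3.5}
$$

By (2.3), (2.5) and Lemma 2.1,

$$
\|u\|\lesssim E^{d+s}+E^{s+2}\lesssim E^{s+2}. \tag{3.6}
$$

Apply Lemma 2.2 at the point $z$ to the components of the mappings $z$, $Qz$ and $a(z)$. This gives $V$ with

$$
F'(z)V=e_+^\gamma,\qquad\|V\|\lesssim e_+,\qquad\|QV\|\lesssim e_+^2,\qquad\|a'(z)V\|\lesssim e_+^p.
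$$

Lemma 2.1, used at $t$ and at $z$, then shows that

$$
\|(S-\psi'(z))V\|\lesssim E^{s+1}e_+. \tag{3.7}
$$

By (3.2), the derivative of $\mathcal L(\cdot,\Lambda^k)$ at $x^{k+1}$ in the direction $V+SV$ is zero. In the coordinates $(z,u)$, this direction is $(V,(S-\psi'(z))V)$. Differentiating (2.2), we obtain

$$
\begin{aligned}
e_+^\gamma\lesssim{}&\|a'(z)V\|\,\|u\|+(\|u\|+b)\|u\|\,\|V\|\\
&+(\|a(z)\|+\|u\|+b)\,\|(S-\psi'(z))V\|.
\end{aligned}
$$

Now $e_+^p\le E^{p-1}e_+$, $b\le E^\beta$, and $\beta\le p<s+2$. Together with (3.6) and (3.7), this bounds the right-hand side by a multiple of $E^{\beta+s+1}e_+$. Since $\beta+s+1=(\gamma-1)\theta$, it follows that $e_+\lesssim E^\theta$. As $\theta>1$ and $E$ is small, the case $e_+>\rho$ is impossible. Therefore

$$
e_+\lesssim\rho^\theta,\qquad\|u\|\lesssim\rho^{s+2},\qquad\|x^{k+1}-\pi^k\|\lesssim\rho. \tag{3.8}
$$

The $y$-component of (3.2) can be written as

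$$
\Big(\frac{\partial H}{\partial y}(\pi^k)\Big)^{\mathrm T}(\Lambda^{k+1}-\bar\Lambda)
=-\frac{\partial\mathcal L}{\partial y}(x^{k+1},\bar\Lambda)
-\Big(\frac{\partial H}{\partial y}(x^{k+1})-\frac{\partial H}{\partial y}(\pi^k)\Big)^{\mathrm T}(\Lambda^k-\bar\Lambda).
$$

By (2.1) and (3.8), this implies

$$
b_{k+1}\lesssim e_+^p+\|u\|+b\rho\lesssim\rho^{p\theta}+\rho^{s+2}+\rho^{\beta+1}\lesssim\rho^{\beta\theta}. \tag{3.9}
$$

Finally, $\|\pi^{k+1}-x^{k+1}\|\le\|u\|$, and $e^d$ is Lipschitz-continuous. So

$$
e(t^{k+1})^d\lesssim e_+^d+\|u\|\lesssim\rho^{d\theta}. \tag{3.10}
$$

We have shown that $\rho_{k+1}\lesssim\rho_k^\theta$ and $\|x^{k+1}-\bar x\|\lesssim\rho_k^\theta$. If the starting point is close enough to the solution, induction gives $\rho_{k+1}\le\rho_k/2$ for all $k$. In particular, the existence argument applies at every iteration. This proves the following result.

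**Theorem 3.1** *Let $f$ and $h$ be analytic, and let $\bar x>0$ be a strict local minimizer of (1.1) satisfying LICQ, (1.4) and (1.5).*

*Then for every small enough $\delta>0$ there is $\varepsilon>0$ with the following property. From any starting point within $\varepsilon$ of $(\bar x,\bar\lambda,\bar\mu)$, Algorithm 3.1 can generate a $\delta$-localized sequence, and every such sequence converges to $(\bar x,\bar\lambda,\bar\mu)$ with R-order at least $\theta$.*

As an illustration, suppose that $\bar x$ is a local minimizer of the augmented Lagrangian $\mathcal L(\cdot,\bar\Lambda)+c\|H(\cdot)\|^2$ for some $c\ge0$. Glaeser's inequality then shows that $\alpha=1/2$ is admissible, and (1.5) reduces to $\sigma>1-2/\gamma$. In this case $\sigma=1$ suffices for every $\gamma$, however flat the objective is.

## 4 Inexact restoration

We now allow active bounds and an approximate feasibility phase. Conditions of the type (4.1) below appear in [1] and [6].

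**Algorithm 4.1** Given $K>0$ and $(x^0,\lambda^0,\mu^0)$ with $x^0\ge0$, repeat the following for $k=0,1,\dots$

1. (Feasibility phase.) Find $\pi^k\ge0$ such that

$$
\|h(\pi^k)\|\le K\|h(x^k)\|^2,\qquad\|\pi^k-x^k\|\le K\|h(x^k)\|. \tag{4.1}
$$

2. (Optimality phase.) Find a solution $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ of (3.1).

By LICQ, the equation $h(x)=0$ can be restored near $\bar x$ by changing $x_N$ only, at distance $O(\|h(x)\|)$. So for large $K$, any projection of $x^k$ onto the feasible set satisfies (4.1). In particular, Algorithm 3.1 with $x^0\ge0$ is covered, whether or not bounds are active.

**Theorem 4.1** *Let $f$ and $h$ be analytic, and let $\bar x$ be a strict local minimizer of (1.1) satisfying LICQ, strict complementarity, (1.4) and (1.5). Let $K$ be large enough.*

*Then the conclusion of Theorem 3.1 holds for Algorithm 4.1 and starting points with $x^0\ge0$, with $\theta$ replaced by*

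$$
\theta'=\min\Big\{\theta,\frac{s+2}{s+1}\Big\}>1.
$$

**Proof.** The existence argument in Section 3 did not use $\pi^k\in D$. For the estimates, let $(t^k,u_\pi)$ be the coordinates of $\pi^k$, put $\omega_k=\|H(x^k)\|$, and replace the definition of $\rho_k$ in (3.4) by

$$
\rho_k=e(t^k)+b_k^{1/\beta}+\omega_k^{1/(s+1)}.
$$

By (4.1), $\|u_\pi\|\lesssim\omega_k$ and $\|h(\pi^k)\|\lesssim\omega_k^2$. Differentiating the first identity in (2.2), we see that the kernel of $H'(\pi^k)$ is now the graph of an operator $S=\psi'(t)+O(\omega_k)$, and that

$$
\Big(\frac{\partial H}{\partial y}(\pi^k)\Big)^{-1}H(\pi^k)=u_\pi+O(\omega_k^2).
$$

Hence (3.3) gives (3.5) with the additional term $O(\omega_k\|z-t\|+\omega_k^2)$. Since $\omega_k\le E^{s+1}$, this term is $O(E^{s+2})$, and (3.6) remains valid. The additional term in (3.7) is $O(\omega_k\|V\|)=O(E^{s+1}e_+)$, so (3.7) remains valid as well.

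The estimates (3.8) and (3.9) follow as before. So does (3.10), because (4.1) gives $\|\pi^{k+1}-x^{k+1}\|\lesssim\|u\|$. Finally, $\omega_{k+1}\lesssim\|u\|\lesssim\rho_k^{s+2}$. Thus $\rho_{k+1}\lesssim\rho_k^{\theta'}$, and the same induction completes the proof. ■

We do not claim that the order $\theta'$ is optimal.

## 5 Exact restoration and worst-case problems

The examples of this section place the solution at the bottom of a parabolic valley. The constraint is flat along the floor of the valley, but tilts across it. A tangent step leaves the parabola and is exposed to this tilt.

**Theorem 5.1** *Let $\gamma\ge4$ be even, and let $\alpha\in[1/\gamma,1/2]$ and $\sigma\ge2/\gamma$ be such that $\alpha\gamma$ and $\sigma\gamma$ are integers.*

*There is a problem (1.1) with $n=3$, $l=1$ and polynomial data, having a strict local minimizer $\bar x>0$ which satisfies LICQ and (1.4). There is also an open set $U$ of starting points, whose closure contains $(\bar x,\bar\lambda,\bar\mu)$, such that the following holds for every small enough $\delta>0$.*

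*(a) If (1.5) holds, every $\delta$-localized sequence of Algorithm 3.1 starting in $U$ satisfies $\|x^k-\bar x\|\ge c^{\theta^k}$ for all $k$, with some $c\in(0,1)$.*

*(b) If (1.5) fails, every such sequence satisfies $\|x^k-\bar x\|\ge c^{k+1}$ for all $k$, with some $c\in(0,1)$.*

*(c) If (1.5) fails and $\alpha\gamma$ is odd, no infinite $\delta$-localized sequence starts in $U$.*

**Proof.** If (1.5) fails, we increase $\sigma$ until $p+s+2=\gamma$; this only strengthens (1.4). In all cases, then, $p$ and $s$ are integers with $1\le p\le d$, $s\ge0$ and $p+s\ge2$. Moreover, $s=0$ only if $d=p=2$.

*The problems.* Write $x=(1,1,1)+(z,w,y)$, where now $z,w,y$ are scalars. For a small parameter $\kappa>0$, set

$$
v=w-z^2,\qquad\psi=vz^s,\qquad u=y-\psi,\qquad F=\frac{v^2}{2\kappa^2}+\frac{z^\gamma}{2\gamma}.
$$

We use the two problems given by

$$
f=F+z^pu,\qquad h=u, \tag{5.1}
$$

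$$
f=F,\qquad h=(1+z)u. \tag{5.2}
$$

In both, $\bar x=(1,1,1)$ satisfies LICQ, $\bar\lambda=0$ and $\bar\mu=0$. Near $\bar x$, the feasible set is $\{u=0\}$, and $\Delta=F$ on it. On this set,

$$
\|x-\bar x\|^\gamma\lesssim F,\qquad\|f'(x)\|\lesssim\sqrt F+|z|^p\lesssim F^\alpha.
$$

If $s\ge1$, then $\mathcal T=\{y=0\}$ and $|y|=|v||z|^s\lesssim F^\sigma$. If $s=0$, then $\sigma=2/\gamma$, which is always admissible. Thus (1.4) holds.

From here on, the constants in $O(\cdot)$ do not depend on $\kappa$. We choose $\kappa$ small first, and then $\delta$ small.

*One iteration.* Consider a step of a $\delta$-localized sequence from a point with

$$
z\ne0,\qquad|u|<\kappa|z|,\qquad|v|<\kappa z^2. \tag{5.3}
$$

Let $t$ and $v_\pi$ be the values of $z$ and $v$ at the projection $\pi$. Since $\|\pi-x\|\le|u|$, both are $O(|z|)$. The vector $\pi-x$ is parallel to

$$
\nabla u(\pi)=\big(2t^{s+1}-sv_\pi t^{s-1},\,-t^s,\,1\big).
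$$

Here and below, terms with the factor $s$ are absent when $s=0$. It follows that

$$
t=z+O(\kappa z^2),\qquad sv_\pi=O(\kappa z^2). \tag{5.4}
$$

We mark the new iterate by the subscript $+$. The Lagrangian has the form $F+\nu(z)u$, where $\nu(z)=\lambda+z^p$ for (5.1) and $\nu(z)=\lambda(1+z)$ for (5.2). Write $\nu$ and $\nu'$ for its value and derivative at $z_+$.

The bounds are inactive, so $\mu_+=0$. The $y$-component of the first equation in (3.1) shows that $(h'(\pi))^{\mathrm T}(\lambda_+-\lambda)=-\nu\nabla u(\pi)$. Hence

$$
\lambda_+=-z_+^p\ \text{ for (5.1)},\qquad\lambda_+=\frac{\lambda(t-z_+)}{1+t}\ \text{ for (5.2)}. \tag{5.5}
$$

The $w$-component and the linearized constraint give

$$
v_+=\kappa^2\nu(z_+^s-t^s), \tag{5.6}
$$

$$
u_+=t^s(z_+-t)^2+sv_\pi t^{s-1}(z_+-t)-v_+(z_+^s-t^s). \tag{5.7}
$$

Adding $2z_+$ times the $w$-component to the $z$-component, we obtain

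$$
\tfrac12z_+^{\gamma-1}+\nu'u_++2\nu t^s(z_+-t)+s\nu\big(v_\pi t^{s-1}-v_+z_+^{s-1}\big)=0. \tag{5.8}
$$

Put $r=\max\{|z|,|z_+|\}$.

*The problem (5.1).* Let $U$ be defined by (5.3) and $|\lambda+z^p|<\kappa|z|^p$, with $\mu$ arbitrary. For a step from $U$ we have $\nu=O(r^p)$. Since $p+s\ge2$, the relations (5.4) and (5.6)–(5.8) give

$$
v_+=O(\kappa^2r^{p+s}),\qquad u_+=O(r^{s+2}),\qquad z_+^{\gamma-1}=O(r^{p+s+1}). \tag{5.9}
$$

If $q=z_+/z$ satisfies $|q|\le2$, then more precisely

$$
\nu=z^p(q^p-1+O(\kappa)),\qquad u_+=z^{s+2}((q-1)^2+O(\kappa)),
$$

and (5.8) becomes

$$
\tfrac12z_+^{\gamma-1}+z^{p+s+1}(P(q)+O(\kappa))=0, \tag{5.10}
$$

where

$$
P(q)=(q-1)^2\Big(pq^{p-1}+2\sum_{i=0}^{p-1}q^i\Big),\qquad P(0)\ge2.
$$

Suppose first that (1.5) holds and $\theta=\theta_1$. By (5.9), $r=|z|$ and $z_+=O(|z|^\theta)$, so $q$ is small. Then (5.10) shows that $|z_+|$ is bounded above and below by positive multiples of $|z|^\theta$.

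Since $\theta<s+2$ and $2\theta\le2(p+s+1)/3\le p+s$, (5.9) gives $u_+=o(|z_+|)$ and $v_+=O(\kappa^2z_+^2)$. Together with (5.5), this shows that the new iterate lies in $U$. Induction proves (a) in this case.

Suppose next that $p+s+2=\gamma$. For $|q|\le2$, (5.10) reads

$$
\tfrac12q^{\gamma-1}+P(q)=O(\kappa).
$$

The left-hand side is positive on some interval $[-c_1,c_1]$ with $0<c_1<2$. So for small $\kappa$ we have $|z_+|>c_1|z|$. Then $r=O(|z_+|)$, and (5.5) and (5.9) again place the new iterate in $U$. This proves (b).

If $p$ is odd, then $P\ge0$ on $[0,1]$ and $P\ge1$ on $[-1,0]$. Since $P(0)>0$, the function $\frac12q^{\gamma-1}+P(q)$ is positive on all of $[-1,1]$, and we may take $c_1>1$. Thus $|z|$ grows geometrically for as long as the iterates stay within $\delta$ of the solution. This proves (c).

*The problem (5.2).* It remains to treat the case when (1.5) holds and $\theta=\theta_2<\theta_1$. Then

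$$
\beta\theta=\beta+1,\qquad0<\beta<\gamma-1.
$$

Also $s\ge2$, since $s=1$ forces $d=p=2$, and then $\theta_1=4/3<\theta_2$.

Put $m=|\lambda|/|z|^\beta$ and $R=10^{(\gamma-1)/\beta}$. Let $U$ be defined by (5.3) and $1/R<m<R$, with $\mu$ arbitrary. For a step from $U$, (5.4) and (5.6)–(5.8) give

$$
v_+=O(\kappa^2|\lambda|r^s),\qquad u_+=O(r^{s+2}),\qquad z_+^{\gamma-1}=O(|\lambda|r^{s+1})=O(r^{(\gamma-1)\theta}).
$$

Hence $r=|z|$ and $z_+=o(|z|)$. Returning to (5.8), we find that $z_+^{\gamma-1}=\lambda z^{s+1}(4+O(\kappa))$ when $\delta$ is small. With (5.5), this yields

$$
3\le\frac{|z_+|^{\gamma-1}}{m|z|^{(\gamma-1)\theta}}\le5,\qquad\frac12\le\frac{|\lambda_+|}{|\lambda||z|}\le2. \tag{5.11}
$$

Let $\tau=1-\beta/(\gamma-1)\in(0,1)$. Using $\beta\theta=\beta+1$, we deduce from (5.11) that $m^\tau/10\le m_+\le2m^\tau$. Since $R^{1-\tau}=10$, this gives $1/R<m_+<R$.

Moreover, $u_+=o(|z_+|)$, and

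$$
v_+=O\big(\kappa^2|z_+|^{\gamma-1}/|z|\big)=O(\kappa^2z_+^2).
$$

So the new iterate lies in $U$. By (5.11), $|z_+|$ is at least a fixed positive multiple of $|z|^\theta$, and (a) follows by induction. ■

In case (a), Theorem 3.1 guarantees that the sequences in question exist. Their R-order is therefore exactly $\theta$.

The divergence in case (c) can occur even at a solution that minimizes an augmented Lagrangian globally.

**Example 5.1** Take $\gamma=6$, $p=3$ and $s=1$ in (5.1). This gives

$$
h=y-z(w-z^2),\qquad f=\frac{(w-z^2)^2}{2\kappa^2}+\frac{z^6}{12}+z^3h,
$$

with $\alpha=1/2$ and $\sigma=2/3$, so that (1.5) holds with equality instead of strict inequality. The function $f+4h^2$ vanishes at $\bar x$ and is positive everywhere else. Thus $\bar x$ is the unique global solution, and LICQ holds there.

Nevertheless, for small $\kappa$ there is an open set of starting points, accumulating at the solution, from which Algorithm 3.1 cannot stay in a fixed small neighbourhood of $(\bar x,\bar\lambda,\bar\mu)$. This is so whichever stationary points of the subproblems it selects. Replacing $h$ by $y-z^2(w-z^2)$, in both the constraint and the objective, gives $\sigma=5/6$. By Theorem 3.1 and the proof of Theorem 5.1, the method then converges locally, with worst-case R-order $6/5$.
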